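# False Discovery Rate Control for Structured Multiple Testing under Unknown Local Noise: Gap Counts and the Exact Power Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-adaptive false discovery rate (FDR) procedures treat a cluster of large observations as stronger evidence than the same observations scattered. Their finite-sample guarantees typically require independent or exchangeable null noise, whereas locally dependent noise forms clusters of its own. We determine how much of the gain survives when only the null marginals and the range of the dependence are known. We bound the number of false discoveries in a complete local pattern by the observed numbers of incomplete patterns. This gives asymmetric rules with finite-sample FDR control under arbitrary local noise. For sparse clustered signals, including hidden Markov models, we find the exact threshold at which a site becomes discoverable by any procedure with this guarantee. If the noise happens to be independent, a cluster of $L$ sites is worth $L-g+1/\nu$ sites. Here $g$ is the size of the largest part of the cluster, containing the site, that one noise source can reach, and $\nu$ is the number of such parts. For correlated Gaussian noise and arbitrary signal profiles, the threshold is the value of a finite-dimensional program, and a single procedure attains it without knowing the model.

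## 1 Introduction

Signals in time series, images and genomes tend to occupy neighbouring sites. A rule that pools evidence over a neighbourhood can therefore find signals that the Benjamini–Hochberg (BH) procedure misses. In the same applications, smoothing, overlapping windows and shared artefacts make neighbouring errors dependent, and pooling may count one error several times. This section reviews how the two phenomena have been handled, explains why they can be partly separated, and summarizes our results.

### 1.1 Structure-adaptive and dependence-robust FDR methods

Sun and Cai (2009) showed that the local index of significance (LIS) is the optimal statistic in a correctly specified hidden Markov model (HMM). The PLIS procedure of Zhao and Sun (2023) removes the need to trust the model for the hidden states, and controls the FDR in finite samples for every configuration of signals. It still requires the null observations to be exchangeable given the non-null ones. Zhao and Sun study serially correlated noise only numerically (their Section E.5) and point out the difficulty of a guarantee. Zhang (2026) shows that mirror thresholds, on which PLIS is built, can fail badly under dependence. Other methods that borrow from neighbours allow weak dependence but are justified asymptotically (Cai et al., 2022; Deng et al., 2022).

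A second line of work obtains finite-sample control under dependence of unspecified form. Benjamini and Yekutieli (2001) allow arbitrary dependence. Nguyen and Fithian (2025), whose assumption is closest to ours, require only a known dependency graph. These procedures reject subsets of the BH rejections, so they gain nothing over BH from the clustering of signals.

We ask how much power a procedure can have if it must be valid whatever the configuration of signals and whatever the form of the local dependence.

### 1.2 Clustered signals and clustered noise

Consider five consecutive $p$-values from a 1-dependent sequence, and suppose that the third is null. Write $[S]$ for the probability that $p_h\le t$ for all $h\in S$. Then $[12345]\le[12][45]$ and $[12345]\le t[1][5]$. Multiplying and regrouping gives

$$[12345]^2\le t\,[145]\,[125].$$

The other four sites may be null or non-null. The right side involves only runs with a gap, and these can be counted in the data. Noise that produces many false complete runs must produce many more broken ones.

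Suppose that the noise is in fact independent. Among $m$ sites it produces about $mt^3$ broken runs of each kind, which lead to a bound of order $mt^{3.5}$ on false complete runs. Assuming independence would give $mt^5$, and ignoring the two neighbours would give $mt^3$. We shall see that the exponent $3.5$ cannot be improved by any valid procedure.

### 1.3 A preview of the method and contributions

The method counts local patterns, converts the counts into upper bounds on false discoveries, and rejects the sites whose patterns have small bounds. There are three main results.

1. **Validity.** The FDR is controlled in finite samples on a lattice of any dimension, for every configuration of signals and all noise generated by independent local sources (Theorem 1). No stationarity, Gaussianity or positive dependence is assumed. On a line, the gap-count version is valid for all $D$-dependent sequences.

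2. **The exact cost of robustness.** Suppose that the data follow a sparse cluster model with independent noise. We give the optimal discovery threshold in closed form, for every cluster shape (Theorem 2). In the interior of a long run of length $L$, protection against $D$-dependence reduces the effective length to
$$L-D-1+\frac1{D+1}.$$
The loss is additive, whereas thinning the sequence divides the length by $D+1$.

3. **Optimality under correlated noise.** One procedure attains the optimal threshold simultaneously for all signal profiles and all Gaussian moving-average noise of the given range with a white-noise component (Theorem 3).

The upper bounds on power apply to all valid procedures, including randomized and nonlocal ones and those tailored to the true model.

### 1.4 Organization

Section 2 presents the models, the procedure and the theorems. Section 3 discusses related work and the scope of the results. All proofs are in the Supplementary Material.

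## 2 Structured Multiple Testing under Unknown Local Noise

Section 2.1 defines the class on which validity is required, and Section 2.2 the models in which power is measured. Sections 2.3–2.5 develop the gap-count procedure. Section 2.6 treats correlated noise and general profiles.

### 2.1 A class of locally dependent models

Let $\mathcal G$ be a cube in $\mathbb Z^d$ with $m$ sites. We observe $z$-values $X_i$, $i\in\mathcal G$, and put $p_i=2\Phi(-|X_i|)$. The null and non-null sets are $\mathcal H_0$ and $\mathcal H_1$.

Fix a nonempty set $K\subset\{0,\dots,D\}^d$. Each $v\in\mathbb Z^d$ carries a *source* $\xi_v$, which can affect the sites in its *footprint* $v+K$. The class $\mathcal N(K)$ consists of all null sets and laws for which

$$X_i=\varphi_i(\xi_v:\ i\in v+K),\qquad \mathbb P(p_i\le t)\le t\quad(i\in\mathcal H_0,\ 0\le t\le1).\tag{1}$$

The sources are independent and take values in standard Borel spaces. Their laws and the measurable maps $\varphi_i$ are arbitrary, and may vary with the location and with $\mathcal H_0$. The analyst knows only $K$.

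For $K=\{0\}$ the observations are independent, which covers Model (2) of Zhao and Sun (2023) conditionally on the hidden states. Larger $K$ allows moving averages, nonlinear filters, local bursts and statistics computed on overlapping windows. Null and non-null observations may depend on each other.

A possibly randomized rejection set $\mathcal R$ is *$K$-valid at level $\alpha$* if

$$\mathrm{FDR}=\mathbb E\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1}\le\alpha\quad\text{throughout }\mathcal N(K).$$

### 2.2 Problem formulation

We measure power on the usual sparse scale (Donoho and Jin, 2004). Let

$$X_i=\lambda\mu_i+Z_i,\qquad \lambda=\sqrt{2\log m},\qquad Z_i=\sum_{k\in K}\gamma_k\eta_{i-k}+\sigma\eta_i'.\tag{2}$$

The $\eta_v$ and $\eta'_i$ are independent standard normal variables, independent of $\mu$. The coefficients are fixed, with $\sigma>0$ and $\sigma^2+\sum_k\gamma_k^2=1$. Independent noise is the case $\sigma=1$. A site is non-null if $\mu_i\ne0$.

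A *profile* is a nonzero finitely supported vector $f$ on $\mathbb Z^d$, considered up to translation. Fix $\beta\in(0,1)$ and a distribution $(w_f)$ on countably many profiles, with $\bar L=\sum_fw_f|\operatorname{supp}f|<\infty$. The field $\mu$ has one of the following priors.

* **Poisson clusters.** Each translate of each profile $f$ occurs an independent Poisson number of times, with mean $w_fm^{-\beta}$. Their sum is $\mu$.
* **Hidden Markov model.** Here $d=1$ and $\mu_i=\sqrt r\,\theta_i$, where $\theta$ is a stationary binary Markov chain with $a_{01}=m^{-\beta}$ and fixed $a_{11}\in(0,1)$. The profiles are $\sqrt r\,1_{[1,L]}$, with weights $(1-a_{11})a_{11}^{L-1}$.

The average power is $\mathrm{AP}=\mathbb E\{|\mathcal R\cap\mathcal H_1|/(|\mathcal H_1|\vee1)\}$, where the expectation includes the prior. Our goal is to maximize AP among $K$-valid procedures. For unstructured signals of height $\sqrt r$, the threshold for nontrivial power is $r=\beta$, and BH attains it (Arias-Castro and Chen, 2017).

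### 2.3 The gap-count procedure

Let $\Lambda=\{-\ell,\dots,\ell\}^d$. For a measurable set $E\subset\mathbb R^\Lambda$, define

$$\mathcal R(E)=\{i:\ i+\Lambda\subset\mathcal G,\ (X_{i+h})_{h\in\Lambda}\in E\},\qquad N(E)=|\mathcal R(E)|,\qquad V(E)=|\mathcal R(E)\cap\mathcal H_0|.$$

Let $\mathcal E$ be a finite family of such sets. A *certificate* for $E\in\mathcal E$ is a nondecreasing, positively homogeneous function $\Psi_E:\mathbb R_+^{\mathcal E}\to\mathbb R_+$ such that

$$\mathbb E V(E)\le\Psi_E\big((\mathbb EN(E'))_{E'\in\mathcal E}\big)\quad\text{throughout }\mathcal N(K).\tag{3}$$

Our basic certificate extends the inequality of Section 1.2. For $S\subset\Lambda$, let $E(S,t)$ be the event that $p_h\le t$ for all $h\in S$, and write $N(S,t)$ and $V(S,t)$ for its counts. The *trace* of a footprint on $S$ is its intersection with $S$.

**Proposition 1 (Gap inequality).** *Let $0\in S\subset\Lambda$, and let $T_1,\dots,T_n$ be the distinct traces on $S$ of the footprints that contain $0$. Throughout $\mathcal N(K)$,*

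$$\mathbb EV(S,t)\le\Big\{t\prod_{l=1}^n\mathbb EN(S\setminus T_l,t)\Big\}^{1/n}.\tag{4}$$

*If $d=1$ and $K=\{0,\dots,D\}$, then (4) also holds for every $D$-dependent sequence with valid null $p$-values.*

Here $D$-dependence means that $(X_i)_{i\le k}$ and $(X_i)_{i>k+D}$ are independent for every $k$.

To pass from expected to observed counts, fix $\varepsilon\in(0,1)$ and put

$$\varepsilon_+=\log(1+\varepsilon),\quad\varepsilon_-=-\log(1-\varepsilon),\quad\chi=(2\ell+D+1)^d,\quad b=\chi\log(2|\mathcal E|/\varepsilon).$$

The bound on false discoveries is

$$U(E)=\frac{1+\varepsilon}{\varepsilon_+}\Big\{\Psi_E\big((\varepsilon_-N(E')+b)_{E'\in\mathcal E}\big)+b\Big\}.\tag{5}$$

**Algorithm 1.**

*Input:* the data, a level $\alpha$, a family $\mathcal E$ fixed in advance, and a subfamily $\mathcal C$ of candidates with certificates.

1. Compute $N(E)$ for $E\in\mathcal E$ and $U(E)$ for $E\in\mathcal C$.
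2. Let $\mathcal S=\{E\in\mathcal C:\ U(E)\le\alpha N(E)/|\mathcal C|\}$.
3. Optionally enlarge $\mathcal S$ within $\mathcal C$, in any data-dependent way, subject to
$$\sum_{E\in\mathcal S}U(E)\le\alpha\Big|\bigcup_{E\in\mathcal S}\mathcal R(E)\Big|.\tag{6}$$
4. Return $\mathcal R=\bigcup_{E\in\mathcal S}\mathcal R(E)$.

The family in Step 2 always satisfies (6). A working model may be used to guide Step 3.

The *gap-count procedure* takes $\mathcal E$ to consist of all $E(S,2^{-k})$ with $S\subset\Lambda$ and $1\le k\le\log_2m$. The candidates are those with $0\in S$, and the certificates are given by (4). In all asymptotic statements, $\ell=\lceil\log\log m\rceil$, while $K$, $\varepsilon$ and $\alpha$ are fixed. Then $|\mathcal E|$ and $b$ are $m^{o(1)}$, and Steps 1, 2 and 4 take $m^{1+o(1)}$ operations.

### 2.4 Theory

**Theorem 1 (Finite-sample validity).** *Throughout $\mathcal N(K)$,*
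$$\mathbb E\max_{E\in\mathcal C}\frac{V(E)}{U(E)}\le1.$$
*Consequently Algorithm 1 is $K$-valid at level $\alpha$. If $d=1$ and $K=\{0,\dots,D\}$, the gap-count procedure controls the FDR at level $\alpha$ for every $D$-dependent sequence with valid null $p$-values.*

To describe the power, let $C\subset\mathbb Z^d$ be finite and let $j\in C$. Consider the traces on $C$ of the footprints containing $j$. Let $g_j$ be their largest size, and let $\nu_j$ be the number of distinct traces of that size. The *effective size* of $C$ at $j$ is

$$\kappa(C,j)=|C|-g_j+\frac1{\nu_j}.\tag{7}$$

**Theorem 2 (Exact power limit).** *In model (2), suppose that the noise is independent and that every profile has the form $\sqrt r\,1_C$, with weight $w_C$. Let*

$$c_-=\frac1{\bar L}\sum_Cw_C\,\#\{j\in C:\ r\kappa(C,j)>\beta\},$$

*and define $c_+$ in the same way with $\ge$ in place of $>$.*

*(a) The gap-count procedure satisfies $\liminf_m\mathrm{AP}\ge c_-$.*

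*(b) Every sequence of procedures that are $K$-valid at level $\alpha$ satisfies $\limsup_m\mathrm{AP}\le c_++2\alpha$.*

We have $c_-=c_+$ outside a discrete set of ratios $\beta/r$. A term of order $\alpha$ in (b) is unavoidable, since rejecting everything with probability $\alpha$ is valid. Every law in $\mathcal N(\{0,\dots,D\})$ is $D$-dependent, so Theorem 2 also holds when validity is required for all $D$-dependent sequences.

For $K=\{0\}$, formula (7) gives $\kappa=|C|$. If the cluster fits inside one footprint, it gives $\kappa=1$, which is the BH threshold.

### 2.5 Examples

There are two simple ways to protect an asymmetric rule against local noise. *Thinning* splits the lattice into sublattices of independent sites and analyses each separately. *Deletion* scores a site without the neighbours on which it may depend. We compare $\kappa$ with the numbers of cluster sites available to these strategies.

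**Example 1. HMMs with protection against $D$-dependence.** For site $j$ of a run $[1,L]$, we have $\kappa=1$ if $L\le D+1$. Otherwise

$$\kappa=L-D-1+\frac1{\min(j,\ L+1-j,\ D+1,\ L-D)}.$$

Take $a_{11}=0.8$, $D=2$ and $\beta/r=3.4$. The discoverable sites are all sites in runs of length at least seven, and the outer four sites in runs of length six. This gives $c_\pm\approx0.63$, against $0.82$ when independence is trusted. Deletion leaves the required four cluster sites for a fraction $0.57$ of the non-nulls, and thinning for a fraction $0.33$. The limiting power of BH is zero. ∎

**Example 2. Images.** Let $C$ be a $5\times5$ square and $K$ a $3\times3$ square. At the centre of $C$, both thinning and deletion leave only the site itself. Nevertheless $\kappa=16+1/9$ at the centre, and $\kappa\in[16+1/9,\,17]$ throughout $C$. ∎

### 2.6 Correlated noise and general profiles

Let $\Sigma$ be the covariance operator of $Z$ on $\ell^2(\mathbb Z^d)$, and put $\|y\|_\Sigma^2=\langle y,\Sigma^{-1}y\rangle$. For weights $(x_v)$, write $x(W)=\sum_{v\in W}x_v$.

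The general threshold is the cost of the cheapest way in which local noise can imitate a cluster. Let $\emptyset\ne J\subset\operatorname{supp}f$. A *forgery* of $(f,J)$ consists of a finite nonempty set $\mathcal V\subset\mathbb Z^d$, weights $x_v>0$ for $v\in\mathcal V$, and vectors $y^W$ on $\mathbb Z^d$ for $W\subset\mathcal V$, such that:

* **(F1)** $y^\emptyset=f$, and $y^W_i$ depends on $W$ only through $\{v\in W:\ i\in v+K\}$;
* **(F2)** $(y_j^W)^2\le x(\{v\in\mathcal V\setminus W:\ j\in v+K\})$ for all $j\in J$ and all $W\subset\mathcal V$.

Its *cost* is
$$\max_{\emptyset\ne W\subset\mathcal V}\big\{x(W)+\|y^W\|^2_\Sigma\big\}.$$
Let $B(f,j)$ be the infimum of the costs of forgeries of $(f,\{j\})$. Sources that do not reach $j$ can be dropped. Thus $B(f,j)$ is the smallest value among fewer than $2^{|K|}$ finite-dimensional convex programs.

To interpret the definition, let source $v$ be switched on with probability $m^{-x_v}$, and let the data resemble $\lambda y^W$ when $W$ is the set of sources that are off. Condition (F1) makes this mechanism local. Condition (F2) keeps the $p$-values on $J$ valid. If the cost is below $\beta$, the incomplete patterns $y^W$ are rare enough to hide among those that the real noise produces.

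To attain $B$, we count patterns at a finer resolution. Round each $X_i$ toward zero to an integer and clip it to $[-Q,Q]$, where $Q=\lceil\log m\rceil$. Each window then shows a pattern $u\in\mathcal U=\{-Q,\dots,Q\}^\Lambda$, with counts $N(u)$ and $V(u)$. Call a family of patterns $(u^W)_{W\subset K}$ *local* if $u^W_h$ depends on $W$ only through $\{k\in W:\ h\in K-k\}$. Put $M=|\mathcal U|^{2^{|K|}}$, which is $m^{o(1)}$.

**Proposition 2.** *A certificate for the pattern $u$ is*

$$\Psi_u(N)=M^2\sup\ \min_{W\subset K}N(u^W)e^{-x(W)}.\tag{8}$$

*The supremum is over local families with $u^\emptyset=u$, and over $x\in\mathbb R_+^K$ satisfying $x(K\setminus W)\ge(u_0^W)^2/2-\log M$ for all $W\subset K$.*

The *pattern-count procedure* is Algorithm 1 with $\mathcal E=\mathcal C=\mathcal U$ and the certificates (8). It is $K$-valid by Theorem 1. It uses no knowledge of $\Sigma$, $\beta$ or the profiles.

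**Theorem 3 (Optimality under correlated noise).** *In model (2), let*

$$c_-=\frac1{\bar L}\sum_fw_f\,\#\{j\in\operatorname{supp}f:\ B(f,j)>\beta\},$$

*and define $c_+$ with $\ge$ in place of $>$.*

*(a) The pattern-count procedure satisfies $\liminf_m\mathrm{AP}\ge c_-$ at every level $\alpha\in(0,1)$.*

*(b) Let $\mathrm{AP}^*_m(\alpha)$ be the supremum of $\mathrm{AP}$ over all procedures that are $K$-valid at level $\alpha$. Then*
$$\lim_{\alpha\downarrow0}\limsup_m\mathrm{AP}^*_m(\alpha)\le c_+.$$
*If each profile has at most $k$ sites with $B(f,j)<\beta$, then $\limsup_m\mathrm{AP}^*_m(\alpha)\le c_++(k+1)\alpha$.*

**Remark 1.** Taking $W$ to be a single source in the cost gives
$$B(f,j)\ge\min_{v:\,j\in v+K}\ \min\{\|y\|_\Sigma^2:\ y=f\text{ outside }v+K\}.$$
The inner minimum is the squared signal-to-noise ratio of the optimal linear filter when $\Sigma$ is known and the data in $v+K$ are missing. Hence not knowing the noise law, and not trusting it to be Gaussian, costs at most the information in one footprint.

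## 3 Connections to Existing Works

### 3.1 Origins of the tools

Inequality (4) rests on the projection inequalities of Loomis and Whitney (1949) and Finner (1992). Lemma 1 below is an averaged form of the box theorem of Bollobás and Thomason (1995), proved by the standard entropy argument. Such inequalities have been used to constrain networks of independent sources (Renou et al., 2019). The copying of sources in Proposition 2 resembles the inflation technique of Wolfe et al. (2019).

The proof of Theorem 1 combines the colouring argument of Janson (2004) with exponential bounds of the kind used by Katsevich and Ramdas (2020). The impossibility proofs relabel hypotheses without changing the law of the data, as in the identifiability analysis of the two-group model (Genovese and Wasserman, 2004). To our knowledge, the use of incomplete patterns to bound false discoveries and the resulting exact thresholds are new.

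### 3.2 Comparison with other methods for dependent data

Hall and Jin (2010) derive detection boundaries in correlated Gaussian noise, including boundaries for clustered signals. Their problem is global testing within the Gaussian model. Clarke and Hall (2009) show that whether false discoveries cluster under moving-average noise depends on its tails. Our procedures measure this clustering from the data and make no assumption on joint tails. Cross-weighting (Ignatiadis and Huber, 2021) learns weights from independent folds and is close in spirit to deletion. Theorem 2 shows that the possibly dependent neighbours carry usable information as well.

### 3.3 Scope

The set $K$ must be supplied. Noise of infinite range, such as an AR(1) process, is not covered, and we do not use a labelled null sample from the same process. The upper bounds on power use the full class (1), including conservative null $p$-values and arbitrary non-null laws.

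Validity holds at every $m$, but optimality is asymptotic and concerns sparse signals. Because of the constant $b$, the gap-count procedure needs many discoveries. The pattern-count procedure has very large constants, and its purpose is to establish that the threshold is attainable. We have not studied numerical performance.

---

# Supplementary Material

Section A proves validity. Section B proves the power guarantees, and Section C the matching upper bounds.

## A Proofs of Validity

### A.1 A general inequality for local sources

The sources that reach site $i$ are $\xi_{i-k}$, $k\in K$. The source $\xi_{i-k}$ reaches $i+h$ exactly when $h\in K-k$. Let $\mathcal F_i$ be generated by the sources that do not reach $i$. Then $X_i$ is independent of $\mathcal F_i$.

**Lemma 1.** *Let $I$ be a finite set of sites. For $i\in I$ and $W\subset K$, let $A_i\subset A_{i,W}$ be events determined by the sources. Suppose that $A_{i,W}$ does not depend on $(\xi_{i-k})_{k\in W}$ and that $\mathbb P(A_{i,W}\mid\mathcal F_i)\le t_W$. If $a=\sum_{i}\mathbb P(A_i)>0$, then there is $x\in\mathbb R_+^K$ such that, for all $W\subset K$,*

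$$a\,e^{x(W)}\le\sum_i\mathbb P(A_{i,W}),\qquad x(K\setminus W)\ge-\log t_W.$$

*Proof.* Let $\mathbb P^*$ be the law of $(i,\xi)$ with density $1_{A_i}/a$ relative to counting measure times $\mathbb P$. Let $\omega$ consist of $i$ and the sources not reaching $i$. Put $\zeta_k=\xi_{i-k}$, and let $P_{i,k}$ be the law of this source under $\mathbb P$. For $T\subset K$ define

$$\Delta(T)=\mathbb E^*\,\mathrm{KL}\Big(\mathbb P^*_{\zeta_T\mid\omega}\ \Big\|\ \bigotimes_{k\in T}P_{i,k}\Big).$$

Then $\Delta(K)=-\mathbb E^*\log\mathbb P(A_i\mid\mathcal F_i)$, which is finite because $-q\log q$ is bounded on $[0,1]$. Order $K$ and set

$$x_k=\mathbb E^*\,\mathrm{KL}\big(\mathbb P^*_{\zeta_k\mid\omega,\,(\zeta_{k'})_{k'<k}}\ \big\|\ P_{i,k}\big)\ge0.$$

The chain rule gives $x(K)=\Delta(K)$. The chain rule for $\Delta(T)$ has terms of the same form with less conditioning, so convexity of relative entropy gives $x(T)\ge\Delta(T)$.

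Given $\omega$, the vector $\zeta_{K\setminus W}$ lies $\mathbb P^*$-almost surely in the corresponding section of $A_{i,W}$. A law supported on a set of reference probability $q$ has relative entropy at least $-\log q$. Therefore

$$x(K\setminus W)\ge-\mathbb E^*\log\mathbb P(A_{i,W}\mid\mathcal F_i)\ge-\log t_W.$$

Subtracting the first inequality from the identity for $x(K)$ and applying Jensen's inequality,

$$x(W)\le\mathbb E^*\log\frac{\mathbb P(A_{i,W}\mid\mathcal F_i)}{\mathbb P(A_i\mid\mathcal F_i)}\le\log\frac{\sum_i\mathbb P(A_{i,W})}{a}.\qquad∎$$

In the next two proofs, $I=\{i\in\mathcal H_0:\ i+\Lambda\subset\mathcal G\}$.

### A.2 Proof of Proposition 1

Let $A_{i,W}$ be the event that $p_{i+h}\le t$ for all $h\in S\setminus\bigcup_{k\in W}(K-k)$, and let $A_i=A_{i,\emptyset}$. We may assume that $a=\mathbb EV(S,t)>0$. Lemma 1 applies with $t_\emptyset=t$ and $t_W=1$ otherwise.

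The sets $W_l=\{k\in K:\ (K-k)\cap S=T_l\}$ partition $K$, and $ae^{x(W_l)}\le\mathbb EN(S\setminus T_l,t)$. Multiplying these $n$ inequalities and using $e^{x(K)}\ge1/t$ gives (4).

Now let the sequence be $D$-dependent. The footprints containing $0$ are $[k-D,k]$, $0\le k\le D$. Those with a given trace are consecutive, because a footprint lying between two others contains their intersection and is contained in their union. Let $T_l$ correspond to $k_{l-1}\le k<k_l$, where $0=k_0<\dots<k_n=D+1$.

Fix $i\in I$. Let $P_k^-$ be the probability that $p_{i+h}\le t$ for all $h\in S$ with $h<k-D$. Let $P_k^+$ be the analogous probability for $h\ge k$. By $D$-dependence,

$$\mathbb P(A_i)\le P_k^-P_k^+\ \text{ for every }k,\qquad \mathbb P(A_i)\le t\,P_0^-P_{D+1}^+.$$

Hence

$$\mathbb P(A_i)^n\le t\,P_0^-P_{D+1}^+\prod_{l=1}^{n-1}P_{k_l}^-P_{k_l}^+=t\prod_{l=1}^nP^-_{k_{l-1}}P^+_{k_l}.$$

The $l$th factor on the right equals the probability that $p_{i+h}\le t$ for all $h\in S\setminus T_l$. Take $n$th roots, sum over $i\in I$ and apply Hölder's inequality. ∎

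### A.3 Proof of Proposition 2

The function (8) is nondecreasing and positively homogeneous, so it remains to check (3). Let $\xi'$ be an independent copy of the sources. For $i\in I$ and $W\subset K$, recompute the pattern at $i$ with $\xi_{i-k}$ replaced by $\xi'_{i-k}$ for $k\in W$. As $W$ varies, this gives a random local family $\tau_i$, whose member for $W=\emptyset$ is the observed pattern.

There are at most $M$ local families. For a local family $\tau=(u^W)$ with $u^\emptyset=u$, let

$$A_i^\tau=\{\mathbb P(\tau_i=\tau\mid\xi)\ge1/M\}.$$

By the pigeonhole principle, these events cover the event that the pattern at $i$ is $u$. Fix $\tau$ and set

$$A_{i,W}=\big\{\mathbb P\big(\text{the pattern at }i\text{ is }u^W\mid\xi_v,\ v\notin i-W\big)\ge1/M\big\}.$$

This event contains $A_i^\tau$ and does not depend on $(\xi_{i-k})_{k\in W}$. Markov's inequality gives $\sum_i\mathbb P(A_{i,W})\le M\,\mathbb EN(u^W)$. Since $X_i$ is independent of $\mathcal F_i$, it also gives

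$$\mathbb P(A_{i,W}\mid\mathcal F_i)\le M\,\mathbb P(|X_i|\ge|u_0^W|)\le Me^{-(u_0^W)^2/2}.$$

By Lemma 1, $\sum_i\mathbb P(A_i^\tau)$ is either zero or at most $M\min_W\mathbb EN(u^W)e^{-x(W)}$ for some $x$ allowed in (8). Summing over $\tau$ proves (3). ∎

### A.4 Proof of Theorem 1

Colour the sites by their coordinates modulo $2\ell+D+1$. There are $\chi$ colours. Windows centred at sites of one colour are independent, both in $\mathcal N(K)$ and under $D$-dependence. An indicator $Y$ satisfies

$$\mathbb Ee^{\varepsilon_+Y}\le e^{\varepsilon\mathbb EY},\qquad\mathbb Ee^{-\varepsilon_-Y}\le e^{-\varepsilon\mathbb EY}.$$

Use independence within colours and Hölder's inequality across colours. For every $E\in\mathcal E$, the two variables

$$\exp\big[\{\varepsilon_+V(E)-\varepsilon\mathbb EV(E)\}/\chi\big],\qquad\exp\big[\{\varepsilon\mathbb EN(E)-\varepsilon_-N(E)\}/\chi\big]$$

then have mean at most one. Let $G$ be the average of all $2|\mathcal E|$ such variables, so that $\mathbb EG\le1$. Each expression in braces is at most

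$$\chi\log(2|\mathcal E|G)=b+\chi\log(\varepsilon G)\le b(1+\varepsilon G),$$

because $\log y\le y/e$ and $b\ge\chi\log2$. Consequently $\varepsilon\mathbb EN(E')\le(1+\varepsilon G)\{\varepsilon_-N(E')+b\}$ for all $E'$. By (3), monotonicity and homogeneity,

$$\varepsilon_+V(E)\le\varepsilon\mathbb EV(E)+b(1+\varepsilon G)\le(1+\varepsilon G)\{\Psi_E(\varepsilon_-N+b)+b\}.$$

Thus $\max_{E\in\mathcal C}V(E)/U(E)\le(1+\varepsilon G)/(1+\varepsilon)$, which has mean at most one. Finally, (6) gives

$$|\mathcal R\cap\mathcal H_0|\le\sum_{E\in\mathcal S}V(E)\le\alpha|\mathcal R|\max_{E\in\mathcal C}\frac{V(E)}{U(E)}.\qquad∎$$

## B Proofs of the Power Guarantees

### B.1 Properties of the priors

Put $s=m^{1-\beta}$ and $\rho=(\log m)^{1/4}$.

**Lemma 2.** *Under either prior, $\mathbb P(\mu_i\ne0)\le\bar Lm^{-\beta}$. There are disjoint cubes of side $\ell^2$ in $\mathcal G$, called cells, and a random element $\mathcal Z$, generated with $\mu$ independently of the noise, with the following properties.*

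*(i) $\mathcal Z$ marks some cells as free and determines $\mu$ outside them. Given $\mathcal Z$, the restrictions of $\mu$ to the free cells are independent. Each is nonzero with probability at most $m^{-\beta+o(1)}$, uniformly.*

*(ii) Say that a free cell $\Gamma$ holds an isolated copy of $f$ if $\mu$ agrees on $\Gamma$ with a translate $A$ of $f$ such that $\operatorname{supp}A+\Lambda\subset\Gamma$. The number of isolated copies of $f$ is $(w_f+o_P(1))s$.*

*(iii) $|\mathcal H_1|/s\to\bar L$ in probability.*

*Proof.* The marginal bound is a union bound for the Poisson prior. For the chain it follows from $a_{01}/(a_{01}+a_{10})\le a_{01}/a_{10}$.

For the Poisson prior, tile $\mathcal G$ by cells, up to a boundary strip. Call a cell free if every cluster meeting it is contained in it. Let $\mathcal Z$ record the clusters not contained in a free cell. Freeness depends only on the clusters contained in no cell, so (i) follows from Poisson independence. The number of copies of $f$ whose $\Lambda$-neighbourhood lies within a cell is Poisson with mean $(w_f+o(1))s$. The expected number of pairs of clusters meeting a common cell is $m^{1-2\beta+o(1)}=o(s)$. This proves (ii).

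For the chain, separate consecutive cells by single sites. Call a cell free if the sites on both sides of it are null. Let $\mathcal Z$ record the states outside the free cells. Given $\mathcal Z$, the free cells are independent bridges. Each is nonzero with probability at most $\ell^2a_{01}/(1-a_{01})^{\ell^2+1}$, which proves (i). A given cell holds an isolated run of length $L$ with probability $(1+o(1))\ell^2m^{-\beta}(1-a_{11})a_{11}^{L-1}$. The chain mixes geometrically at rate $|a_{11}-a_{01}|$, so the variance of the number of such cells is at most a constant times its mean. Chebyshev's inequality gives (ii).

By (ii), $(\bar L-|\mathcal H_1|/s)_+\to0$ in probability. Together with $\mathbb E|\mathcal H_1|/s\le\bar L$, this gives (iii). ∎

For part (a) of either theorem, it is now enough to fix a pair $(f,j)$ above the threshold and show that site $j$ is rejected in all but $o_P(s)$ isolated copies of $f$. One then sums over finitely many pairs, applies bounded convergence, and lets the finite list increase. We translate $f$ so that $j=0$.

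### B.2 Proof of Theorem 2(a)

Write $\kappa,g,\nu$ for the quantities in (7) at $0\in C$, and suppose that $r\kappa>\beta$. Since $\kappa\ge1>\beta$, we can choose $r'$ with $\beta/\kappa<r'<\min(r,1)$. Choose a dyadic $t$ within a factor of two of $m^{-r'}$. For large $m$, the event $E=E(C,t)$ is a candidate.

A signal has $p$-value at most $t$ with probability tending to one. Hence $\mathcal R(E)$ contains the required site in all but $o_P(s)$ isolated copies. In particular, $N(E)\ge(w_C-o_P(1))s$.

For a trace $T_l$, put $\delta_l=\{\beta-r'(|C|-|T_l|)\}_+$. Distinguishing whether any of the sites involved is non-null,

$$\mathbb EN(C\setminus T_l,t)\le m\big\{t^{|C|-|T_l|}+|C|\bar Lm^{-\beta}\big\}=O(sm^{\delta_l}).$$

If $|T_l|<g$, then $|C|-|T_l|\ge\kappa$ and $\delta_l=0$. Each of the $\nu$ traces of size $g$ has $\delta_l<r'/\nu$. Thus $\delta=(r'-\sum_l\delta_l)/n$ is positive, and

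$$U(E)=O_P(sm^{-\delta})+m^{o(1)}.$$

Since $|\mathcal C|=m^{o(1)}$, Step 2 keeps $E$ with probability tending to one. ∎

### B.3 Proof of Theorem 3(a)

*Pattern frequencies.* For $y\in\mathbb R^\Lambda$ let

$$\|y\|_\Lambda^2=\sup\{2\langle a,y\rangle-\langle a,\Sigma a\rangle:\ \operatorname{supp}a\subset\Lambda\}.$$

This is the quadratic form of the inverse covariance of $(Z_h)_{h\in\Lambda}$. It is at least $y_h^2$ for each $h$.

For a pattern $u$, choose $a$ supported in $\Lambda$ with $\langle a,\Sigma a\rangle=1$ and $\langle a,u\rangle=\|u\|_\Lambda$. Since $\Sigma\succeq\sigma^2I$, we have $\|a\|_1\le|\Lambda|^{1/2}/\sigma=o(\lambda)$. If no entry of $u$ is $\pm Q$, pure noise can show the pattern $u$ only when $\langle a,Z\rangle\ge\|u\|_\Lambda-\|a\|_1$. If some entry is $\pm Q$, it does so with probability at most $e^{-Q^2/2}$. A window contains a signal with probability at most $m^{-\beta+o(1)}$. Therefore, uniformly in $u$,

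$$\mathbb EN(u)\le s\,m^{(\beta-\|u/\lambda\|^2_\Lambda)_++o(1)}.$$

There are $m^{o(1)}$ patterns. By Markov's inequality and a union bound, there is a deterministic $\bar N(u)$ of this same form such that, with probability tending to one, $\varepsilon_-N(u)+b\le\bar N(u)$ for all $u$.

*Signal patterns have small certificates.* Suppose that $B(f,0)>\beta$. Call $u$ *typical* if $|u_h-\lambda f_h|\le\rho$ for all $h\in\Lambda$. We claim that there is $\delta>0$ such that, for large $m$, every typical $u$ has $\Psi_u(\bar N)\le sm^{-\delta}$.

Otherwise, along a subsequence, there are typical patterns, local families and weights allowed in (8) for which $\min_W\bar N(u^W)e^{-x(W)}\ge sm^{-o(1)}$. Put $y^W=u^W/\lambda$ and divide the weights by $\log m$. For all $W\subset K$ we obtain

$$x(W)\le(\beta-\|y^W\|_\Lambda^2)_++o(1),\qquad(y_0^W)^2\le x(K\setminus W)+o(1).$$

The weights are bounded, so we may assume that they converge. Let $K'$ be the support of the limit. It is nonempty, because $y_0^\emptyset\to f_0\ne0$. For nonempty $W\subset K'$, the first inequality forces

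$$\|y^W\|_\Lambda^2\le\beta-x(W)+o(1).$$

These vectors have bounded coordinates, so along a further subsequence they converge coordinatewise on $\mathbb Z^d$. The limits satisfy (F1) and (F2) with $\mathcal V=-K'$ and $J=\{0\}$. In particular they are finitely supported. For each finitely supported $a$ and each nonempty $W\subset K'$, the limits satisfy $2\langle a,y^W\rangle-\langle a,\Sigma a\rangle\le\beta-x(W)$. Taking the supremum over $a$ gives $x(W)+\|y^W\|_\Sigma^2\le\beta$. This contradicts $B(f,0)>\beta$ and proves the claim.

*Conclusion.* We may assume that $\delta<1-\beta$. With probability tending to one, a typical pattern can fail Step 2 only if $N(u)\le sm^{-\delta+o(1)}$. All such patterns together occupy $o(s)$ sites. The pattern at the required site is typical in all but $o_P(s)$ isolated copies of $f$, which completes the proof. ∎

## C Proofs of the Upper Bounds on Power

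### C.1 Planting forgeries

We represent the law of the data exactly as a mixture of members of $\mathcal N(K)$ in which the forged sites are null.

**Lemma 3.** *Suppose that each profile $f$ in a finite list has a set $J_f$ admitting a forgery of cost less than $\beta$. Let $J^*$ be the union of the corresponding translates of $J_f$ over all isolated copies. There is a random set $J^\circ\subset J^*$ with $|J^*\setminus J^\circ|=o_P(s)$ such that, for large $m$, every procedure that is $K$-valid at level $\alpha$ satisfies*

$$\mathbb E\frac{|\mathcal R\cap J^\circ|}{|\mathcal R|\vee1}\le\alpha.$$

*Proof.* Multiply all weights by a constant slightly above one. We may then assume that all costs are at most $\beta-\delta$ for some $\delta>0$, and that (F2) is strict whenever its right side is positive.

*Step 1: independent cells.* Condition on $\mathcal Z$, on every $\eta_v$ whose footprint is not contained in a free cell, and on the data outside the free cells. The data in different free cells are then independent. In a free cell $\Gamma$,

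$$X_\Gamma=o+\lambda\mu_\Gamma+z.$$

The offset $o$ is known, and vanishes at sites farther than $D$ from the complement of $\Gamma$ in the maximum norm. The vector $z$ is independent of $\mu_\Gamma$ and centred Gaussian. Its covariance $\Sigma_\Gamma$ satisfies $\Sigma_\Gamma\succeq\sigma^2I$ and has diagonal entries at most one. Let $\phi$ be its density. For $y$ supported in $\Gamma$,

$$\langle y,\Sigma_\Gamma^{-1}y\rangle=\min\big\{\|a\|_2^2+\sigma^{-2}\|y-\gamma*a\|_2^2:\ a_v=0\text{ unless }v+K\subset\Gamma\big\}.$$

Without the restriction on $a$, the minimum is $\|y\|_\Sigma^2$. Finitely supported vectors are dense in $\ell^2$. Hence, for translates of a fixed finitely supported $y$, the restricted minimum tends to $\|y\|_\Sigma^2$ as the distance from the complement of $\Gamma$ grows.

Call a vector on $\Gamma$ *tame* if its entries are at most $\rho$ in absolute value. Since $|\Gamma|=\ell^{2d}$, the vector $z$ is tame with probability $1-o(1)$, and tame vectors have Euclidean norm $o(\lambda)$. All marginal densities of $z$ are bounded by $m^{o(1)}$. Also $\det\Sigma_\Gamma\le1$. Therefore

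$$\phi(\lambda y^W+z')\ge m^{-\|y^W\|_\Sigma^2-o(1)},\tag{9}$$

uniformly over tame $z'$ and over the placements allowed in Lemma 2(ii).

*Step 2: a local law with valid nulls.* Fix such a placement $A$ of a listed profile, with its translated forgery and set $J$. For tame $z$, define a law $Q_{A,z}$ on $\mathbb R^\Gamma$ as follows. Switch each $v\in\mathcal V$ on independently with probability $m^{-x_v}$, and let $W$ be the set of switches that are off. Output

$$X_i=o_i+\lambda y_i^W+z_i,$$

with one exception. If $j\in J$ and all switches reaching $j$ are off, let $X_j$ be an independent uniform variable on $[-1,1]$. In that case $y_j^W=0$ by (F2). For large $m$ we also have $o_j=0$ for all $j\in J$. By (F1), this law has the source representation in (1), with each uniform variable included in a source that reaches its site.

We check that $\mathbb P(|X_j|\ge\tau)\le2\Phi(-\tau)$ for $j\in J$, $\tau\ge0$ and large $m$. If $\tau\le1$, then

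$$\mathbb P(|X_j|<\tau)\ge(1-o(1))\tau\ge\sqrt{2/\pi}\,\tau\ge1-2\Phi(-\tau).$$

If $\tau>1$, then $|X_j|\ge\tau$ requires the set $O$ of switches that reach $j$ and are on to be nonempty. A given $O$ has probability at most $m^{-x(O)}$ and determines $y_j^W$. It contributes only if $\tau\le\lambda|y_j^W|+\rho$, in which case

$$2\Phi(-\tau)\ge m^{-(y_j^W)^2-o(1)}.$$

Since $(y^W_j)^2<x(O)$ and there are boundedly many sets $O$, the required inequality follows.

*Step 3: hiding the incomplete patterns.* Let $\pi_A$ and $\pi_0$ be the conditional probabilities that $\mu_\Gamma=A$ and $\mu_\Gamma=0$. Thus $\pi_A\le m^{-\beta+o(1)}$ and $\pi_0\to1$. Consider the measure on triples $(A,z,X_\Gamma)$ given by

$$\pi_A\,m^{x(\mathcal V)}\,1\{z\text{ tame}\}\,\phi(z)\,dz\ Q_{A,z}(dX_\Gamma),\tag{10}$$

and split it according to $W$. The part with $W=\emptyset$ is exactly the true law of $(\mu_\Gamma,z,X_\Gamma)$, restricted to the event that $\mu_\Gamma$ is a listed placement and $z$ is tame.

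For given $A$ and $W\ne\emptyset$, the $X_\Gamma$-marginal is supported on vectors $o+\lambda y^W+z'$ with $z'$ tame. Its density is at most $m^{-\beta+x(W)+o(1)}$. By (9), this is at most $m^{-\delta+o(1)}\pi_0\phi(X_\Gamma-o)$. There are $m^{o(1)}$ pairs $(A,W)$. For large $m$, the total density $q$ of all parts with $W\ne\emptyset$ therefore satisfies

$$q(X_\Gamma)\le\pi_0\phi(X_\Gamma-o).$$

The right side is the density of the true data on the event $\mu_\Gamma=0$.

*Step 4: relabelling.* Give each free cell a label, using independent extra randomness in different cells.

* If $\mu_\Gamma$ is a listed placement $A$ and $z$ is tame, use the label $(A,z)$.
* If $\mu_\Gamma=0$, then with probability $q(X_\Gamma)/\{\pi_0\phi(X_\Gamma-o)\}$ draw a label $(A,z)$ from its conditional law given $X_\Gamma$ under the part of (10) with $W\ne\emptyset$.
* In all other cases, use $X_\Gamma$ itself as the label.

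The joint law of the label and the data, restricted to labels of the form $(A,z)$, is exactly (10). Given such a label, $X_\Gamma$ therefore has law $Q_{A,z}$. Given any other label, $X_\Gamma$ is constant.

Condition on the variables in Step 1 and on all labels. The cells remain independent. By Step 2, the conditional law of $X$ belongs to $\mathcal N(K)$, with null set $\mathcal H_0'$ equal to the union of the sets $J$ in the cells labelled by a pair. Applying validity to this conditional law and averaging gives

$$\mathbb E\frac{|\mathcal R\cap\mathcal H_0'|}{|\mathcal R|\vee1}\le\alpha.$$

Let $J^\circ$ be the part of $J^*$ lying in cells where the true $z$ is tame. Then $J^\circ\subset\mathcal H_0'$ and $|J^*\setminus J^\circ|=o_P(s)$. ∎

### C.2 Proof of Theorem 3(b)

Take a finite list of profiles, each having at most $k$ sites with $B(f,j)<\beta$. Apply Lemma 3 at most $k$ times, using at most one such site per profile each time, so that all these sites are covered. Let $H$ be the union of the true null set $\mathcal H_0$ and the resulting sets $J^\circ$. Given $\mu$, model (2) belongs to $\mathcal N(K)$. Hence

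$$\mathbb E\frac{|\mathcal R\cap H|}{|\mathcal R|\vee1}\le(k+1)\alpha.$$

Let $R_1=|\mathcal R\setminus H|$ and $R_2=|\mathcal R\cap H\cap\mathcal H_1|$. The number of true discoveries is $R_1+R_2\le|\mathcal H_1|$. When $R_2>0$,

$$\frac{|\mathcal R\cap H|}{|\mathcal R|}\ge\frac{R_2}{R_1+R_2}\ge\frac{R_2}{|\mathcal H_1|}.$$

It follows that

$$\mathrm{AP}\le\mathbb E\frac{|\mathcal H_1\setminus H|}{|\mathcal H_1|\vee1}+(k+1)\alpha.\tag{11}$$

The first term does not depend on the procedure. By Lemma 2, it converges to

$$1-\frac1{\bar L}\sum_{f\text{ in the list}}w_f\,\#\{j:\ B(f,j)<\beta\},$$

which decreases to $c_+$ as the list increases. If one $k$ serves for all profiles, this proves the second assertion. For the first, let $\alpha\downarrow0$ before increasing the list. ∎

### C.3 Proof of Theorem 2(b)

Fix $C$ and suppose that $J=\{j\in C:\ r\kappa(C,j)<\beta\}$ is nonempty. We construct one forgery of $(\sqrt r\,1_C,J)$ with cost below $\beta$. A single application of Lemma 3 then covers all sites below the threshold in any finite list of shapes. The argument of Section C.2 gives (11) with $k=1$, and hence the theorem.

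Suppose first that $r|C|<\beta$. Fix $k_0\in K$. Give each $j\in C$ the source $j-k_0$, with weight $r$, and let $y_j^W=\sqrt r\,1\{j-k_0\notin W\}$. Set $y^W=0$ outside $C$. This is a forgery of cost $r|C|$.

Now suppose that $h=|C|-\beta/r\ge0$, and put $g=\lfloor h\rfloor+1$. Every $j\in J$ satisfies $g_j-h>1/\nu_j$, so $g_j\ge g$. Let $a$ be the largest value of $1/\nu_j$ among the $j\in J$ with $g_j=g$, with $a=0$ if there are none. Then $a<g-h\le1$.

Give each distinct trace $T$ on $C$ the capacity $1$ if $|T|>g$, the capacity $a$ if $|T|=g$, and the capacity $0$ otherwise. For weights $x_T\ge0$, call $\sum_{T\ni j}x_T$ the *load* of $j$. At full capacity, every $j\in J$ has load at least one. Among all weights within capacity that have this property, choose one with the smallest total. Every trace of positive weight then contains a *tight* site, meaning a site of load exactly one. Otherwise its weight could be reduced.

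Let $W$ be a nonempty family of traces of positive weight. Let $S$ be their union, and write $|S|=g+e$, where $e\ge0$. We claim that

$$x(W)\le e+a.\tag{12}$$

If $e=0$, then $W$ is a single trace of size $g$, and (12) holds. Let $e\ge1$. Choose an inclusion-minimal set $P\subset S$ of tight sites that meets every member of $W$. Then

$$x(W)\le\sum_{T\in W}x_T|T\cap P|\le|P|.$$

By minimality, some $T\in W$ meets $P$ in exactly one site. Since $T$ omits at most $e$ sites of $S$, we get $|P|\le e+1$. If $|P|\le e$, then (12) holds.

Suppose that $|P|=e+1$. A trace in $W$ that meets $P$ only in $j$ must equal $(S\setminus P)\cup\{j\}$. It has size $g$, so its weight is at most $a$. There are at most $e+1$ such traces, and every other member of $W$ meets $P$ at least twice. Therefore

$$2x(W)\le\sum_{T\in W}x_T|T\cap P|+(e+1)a\le(e+1)(1+a)\le2(e+a).$$

The last inequality is equivalent to $(e-1)(1-a)\ge0$. This proves (12).

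For each trace $T$ of positive weight, choose a source with that trace and give it the weight $rx_T$. When the sources corresponding to $W$ are off, let $y^W=\sqrt r\,1_{C\setminus S}$, where $S$ is the union of $W$. Condition (F1) is immediate. Condition (F2) holds because $y_j^W\ne0$ only when all chosen sources reaching $j$ are on, and their total weight is at least $r$ for $j\in J$. Since $\Sigma=I$, inequality (12) gives, for every nonempty $W$,

$$r\,x(W)+\|y^W\|_\Sigma^2\le r(e+a)+r(|C|-g-e)=r(|C|-g+a)<r(|C|-h)=\beta.$$

The forgery has cost below $\beta$, as required. ∎
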